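# The Limits of a Mentor: Exact Worst-Case Accuracy of Loss-History Curriculums for Risk-Minimizing Students

Claude

*Autonomous unpublished manuscript*

## Abstract

MentorNet weights each training sample according to its label and recent losses, using a rule learned from verified labels. We determine the best accuracy that such a rule can guarantee when a fraction $\eta$ of the labels is corrupted arbitrarily and the student exactly minimizes the weighted 0–1 risk over a class containing the true classifier. With at least three classes and a loss history of length $L$, the best guarantee is

$$(1-\eta)^2-\frac{\eta(1-\eta)}{L+1}$$

plus an explicit rounding term of at most $1/(4(L+1)(L+2))$. A single instance holds every mentor to this value, even with unlimited verified labels and unlimited updates. A counting rule that uses no verified labels attains the value in expectation. MentorNet's own cross-entropy rule, fitted exactly to the full history and keeping its best student, attains it up to the rounding term when $\eta\le 1/2$. Rules that favor small losses guarantee only what unweighted training does. We also determine how much is gained by relabeling and, given enough classes, by ensembles.

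## 1. Introduction

Jiang et al. (2018) showed that a classifier trained on corrupted labels can benefit from a second network that decides how much each sample counts. This network, MentorNet, reads the sample's label, its recent losses and the progress of training. It is fitted by cross-entropy to predict whether the label is correct, and it is refitted as the student changes. Only the student is used at test time.

This paper asks how far the design can be pushed. One could verify more labels, enlarge the mentor, update it more often, or give it a longer history. The original analysis treats convergence and an underlying robust objective, so it does not tell us which of these resources buys accuracy.

We study the question for worst-case corruption, with no sampling error and with a student that solves every weighted problem to global optimality. Unweighted training then guarantees accuracy $1-2\eta$. In binary classification without verified labels, no learner with deterministic output guarantees more (Bshouty et al., 2002). Blanc (2026) recently obtained better guarantees from randomized combinations of many classifiers.

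Those results do not settle the question for a mentor. Their lower bounds rely on the learner being unable to identify the target, and verified labels remove that obstacle. We show that a different obstacle remains: a mentor may know the target and still be unable to make the student choose it.

We make three contributions in this setting.

- We find the exact best guarantee for every noise fraction and history length, given at least three classes (Theorems 1 and 2). It never exceeds $(1-\eta)^2$. Verified labels do not improve it, and neither do rounds beyond the first $L+1$.
- We prove that the exactly fitted cross-entropy mentor with full history is optimal up to $O(T^{-2})$ after $T$ rounds, for fixed $\eta$, if it keeps its best student (Theorem 3).
- We find the corresponding limits for mentors that relabel, for ensembles when there are enough classes, and for two classes (Theorems 4–6).

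## 2. Preliminary on Mentored Training

Consider classification with $m$ classes. An *instance* consists of a distribution of inputs and noisy labels $(x,y)$, a class $\mathcal H$ of classifiers, and a target $h^*\in\mathcal H$ that gives the true label. Write

$$c=\mathbb 1(y=h^*(x)),\qquad \operatorname{acc}(h)=\Pr[h(x)=h^*(x)].$$

Fix $\eta\in(0,1)$ and put $\alpha=1-\eta$. The only assumption on the corruption is $\mathbb E c\ge\alpha$.

Training proceeds in rounds. In round $t$ the mentor assigns weights $v_t(x,y)\in[0,1]$, and the student returns

$$h_t\in\arg\min_{h\in\mathcal H}\ \mathbb E\big[v_t\,\mathbb 1(h(x)\ne y)\big].\tag{1}$$

We assume that minimizers exist, and call any rule for choosing one a *student*. Let $s_t=\mathbb 1(h_t(x)=y)$, so that $\ell_t=1-s_t$ is the loss. Comparing $h_t$ with $h^*$ gives

$$\mathbb E[v_ts_t]\ge\mathbb E[v_tc].\tag{2}$$

A mentor has **memory $L$** if each $v_t$ is a function of $y$ and of the predictions at $x$ of at most $L$ earlier students. In every round it may choose a new function and a new set of $L$ students, possibly at random. At the end it outputs one of the students. It *guarantees* accuracy $a$ if the expected accuracy of its output is at least $a$ for every instance and every student.

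In our impossibility results, the mentor makes its choices with complete knowledge of the instance. This covers any architecture and any amount of verified data. It also covers inputs shared by all samples, such as the epoch or a moving loss percentile. Independent dropout of samples adds nothing, because Eq. (1) depends only on the conditional mean of the weight.

Finally, put

$$N=L+2,\qquad k=\lfloor N\alpha\rfloor,\qquad \theta=N\alpha-k,$$

and define

$$A_L(\alpha)=\frac{k(k-1+2\theta)}{N(N-1)}=\alpha^2-\frac{\alpha\eta}{L+1}+\frac{\theta(1-\theta)}{(L+1)(L+2)}.\tag{3}$$

By convexity, this is the smallest value of $\mathbb E\binom\kappa2/\binom N2$ over random variables $\kappa\in\{0,\dots,N\}$ with mean $N\alpha$. It is attained when $\kappa\in\{k,k+1\}$. Comparison with a binomial variable gives $A_L(\alpha)\le\alpha^2$.

## 3. The Limit of a Learned Curriculum

### 3.1 An Instance That Limits Every Mentor

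**Theorem 1.** *Let $m\ge3$ and $L\ge0$. There are a finitely supported instance with $|\mathcal H|=L+2$ and a student such that, for every mentor of memory $L$,*

$$\operatorname{acc}(h_t)=A_L(\alpha)\qquad\text{in every round }t.$$

*For mentors of unlimited memory, the same conclusion holds with value $\alpha^2$ on an instance with a countable class.*

The proof is in Appendix A. The class consists of the target and $L+1$ decoys, whose loss patterns are exchangeable. In each round at least one decoy lies outside the mentor's memory, and that decoy has the same weighted risk as the target.

The next statement shows that the obstruction does not depend on ties, and that it also occurs for a linear model.

**Proposition 1.** *Let $m\ge3$ and $L\ge0$.*

*(a) For every $\varepsilon>0$ there is an instance on which every student and every memory-$L$ mentor with $\mathbb Ev_t>0$ in all rounds satisfy $\operatorname{acc}(h_t)\le A_L(\alpha)+\varepsilon$ for all $t$.*

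*(b) If $m\ge L+5$, the conclusion $\operatorname{acc}(h_t)=A_L(\alpha)$ of Theorem 1 also holds with $\mathcal H$ the class of all linear classifiers $x\mapsto\arg\max_j\langle w,\psi(x,j)\rangle$, $w\in\mathbb R^{L+2}\setminus\{0\}$, for a suitable feature map $\psi$.*

### 3.2 Discussions

**Verified labels.** On the instance of Theorem 1, a random sample is clean and misclassified by a given decoy with probability $\alpha-A_L(\alpha)\ge\alpha\eta$. Hence $O(\log(L+2)/(\alpha\eta))$ verified samples identify the target with probability $0.99$, if they are used to test the classifiers directly. The limitation arises from passing the verified information through the mentor's inputs.

**Cross-entropy students.** Suppose each classifier puts a fixed probability in $(1/m,1)$ on its prediction and spreads the remainder evenly. Its cross-entropy loss is then an increasing affine function of its 0–1 loss. Theorem 1 therefore also limits students that minimize weighted cross-entropy.

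**Small-loss curriculums.** The robust objective of Jiang et al. (2018, Proposition 1) is derived for weights that decrease with the loss. Call a mentor *small-loss* if each $v_t$ is a function of $y,\ell_1,\dots,\ell_{t-1}$ that is nonincreasing in every loss.

**Proposition 2.** *For $m\ge3$, the best guarantee of a small-loss mentor with unlimited memory is $(1-2\eta)_+$. Unweighted training attains it.*

## 4. The Algorithm

Proposition 2 says that an optimal mentor must sometimes prefer samples on which earlier students failed. Algorithm 1 does this by lowering a sample's weight by a fixed amount whenever a student fits it. We assume $k\ge1$, since otherwise $A_L(\alpha)=0$.

> **Algorithm 1. The counting mentor**
>
> **Input:** $\alpha$ and $L$, with $N=L+2$ and $k=\lfloor N\alpha\rfloor$.
>
> 1. Give every sample a counter $n_0=0$.
> 2. For $t=1,\dots,L+1$: train $h_t$ with weights $v_t=(1-n_{t-1}/k)_+$, then set $n_t=n_{t-1}+s_t$.
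> 3. Output $h_t$ with probability $(N-t)/\binom N2$.

**Theorem 2.** *For every $m\ge2$, Algorithm 1 has memory $L$, uses no verified labels, and guarantees accuracy $A_L(\alpha)$.*

The proof is in Appendix B. Together with Theorem 1, it shows that $A_L(\alpha)$ is the exact best guarantee for $m\ge3$.

We next analyze the data-driven curriculum of Jiang et al. Its training target is $c$, and the exact minimizer of cross-entropy is the conditional probability of that target. With a uniform first round and the full history, the resulting mentor is

$$v_1=1,\qquad v_t=\mathbb E[c\mid y,\ell_1,\dots,\ell_{t-1}]\quad(t\ge2).\tag{4}$$

After $T$ rounds, let it output the student $\hat h$ with the largest $\mathbb E[cs_t]$. This quantity is determined by the same verified data.

**Theorem 3.** *Let $m\ge2$ and $\mathbb Ec=\alpha$. If $\eta\le1/2$, then for every student the mentor in Eq. (4) satisfies*

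$$\operatorname{acc}(\hat h)\ge\alpha^2-\frac{\alpha\eta}{T}.$$

*For every $\eta\in(0,1)$ and $T\ge2$, it satisfies*

$$\operatorname{acc}(\hat h)\ge\alpha^2-\frac{\alpha\eta}{T-1}-\frac1{16\alpha^2T(T-1)}.$$

The proof is in Appendix C. Every $T$-round mentor has memory at most $T-1$. So for $m\ge3$ and $\eta\le1/2$, no other way of training a $T$-round mentor improves this guarantee by more than $1/(4T(T+1))$. If $(T+1)\alpha$ is an integer, no improvement is possible.

The two mentors are closely related. On the instance of Theorem 1 with $N\alpha=k$, the probability that a label is correct, given $t-1$ distinct decoys, is $(k-n_{t-1})/(N-t+1)$. This is the weight of Algorithm 1 up to scale.

## 5. Comparison with Other Settings

The proofs for this section are in Appendices D–F.

### 5.1 Mentors That Relabel

A *relabeling mentor* of memory $L$ assigns a real cost $\Gamma_t(j)$ to each possible prediction $j$. The costs may depend on $y$ and on the predictions of $L$ earlier students, and the student minimizes $\mathbb E\,\Gamma_t(h(x))$. This permits negative weights, pseudo-labels and corrected losses.

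For $0\le i\le N$, let $P(i)$ be the minimum of $\sum_{j=1}^m\binom{d_j}2$ over nonnegative integers with $d_1=i$ and $\sum_jd_j=N$. Define

$$R_{L,m}(\alpha)=\binom N2^{-1}\min\big\{\mathbb EP(\kappa):\ \kappa\text{ random in }\{0,\dots,N\},\ \mathbb E\kappa\ge N\alpha\big\}.$$

**Theorem 4.** *For $m\ge2$, the best guarantee of a relabeling mentor of memory $L$ is exactly $R_{L,m}(\alpha)$, with or without verified labels. It equals $A_L(\alpha)$ if $m\ge L+3$. For fixed $m$ and $\alpha\ge1/m$, it tends to $\alpha^2+\eta^2/(m-1)$ as $L\to\infty$.*

### 5.2 Ensembles

We return to weights, but let the final predictor be any randomized function of $h_1(x),\dots,h_T(x)$.

**Theorem 5.** *Let $r\ge1$ be an integer with $1/(r+1)\le\alpha\le1/r$, and let $m\ge(r+1)^2$. With unlimited memory and rounds, the supremum of the guarantees of such ensembles is*

$$\frac{(2r+1)\alpha-1}{r(r+1)}=\alpha^2+\Big(\alpha-\frac1{r+1}\Big)\Big(\frac1r-\alpha\Big),$$

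*with or without verified labels.*

In this range of $m$, ensembles gain at most $1/16$ over $\alpha^2$, and they gain nothing when $1/\alpha$ is an integer.

### 5.3 Two Classes

With two classes, a student that rejects a corrupted label is automatically correct. This changes the limit.

**Theorem 6.** *Let $m=2$. For weighting mentors with unlimited memory and rounds that output one student, the supremum of the guarantees is*

$$\begin{cases}1-2\eta(1-\eta),&\eta\le1-1/\sqrt2,\\ (2\sqrt2-2)(1-\eta),&\eta>1-1/\sqrt2,\end{cases}$$

*with or without verified labels.*

### 5.4 Numerical Values

Table 1 evaluates the formulas at the noise fractions and history lengths that appear in Jiang et al. (2018). Their controlled experiments use uniform noise and stochastic gradient descent, so the table is not a prediction of their measured accuracies.

*Table 1. Best worst-case accuracy with $m=100$ classes.*

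| Method | $\eta=0.2$ | $\eta=0.4$ | $\eta=0.8$ |
|---|---|---|---|
| No mentor, or the best small-loss mentor | 0.600 | 0.200 | 0 |
| Memory 1, with or without relabeling | 0.600 | 0.267 | 0 |
| Memory 10, with or without relabeling | 0.627 | 0.339 | 0.027 |
| Memory $L\to\infty$ | 0.640 | 0.360 | 0.040 |
| Memory $L\to\infty$, with relabeling | 0.640 | 0.362 | 0.046 |
| Ensembles, with weights only | 0.700 | 0.400 | 0.040 |

Eq. (3) gives $A_L(\alpha)=1-2\eta$ whenever $(L+2)\eta\le1$. In particular, for $m\ge3$ a one-step history gives no worst-case improvement until more than a third of the labels are corrupted.

## 6. Related Work

Weights computed from losses appear in self-paced learning (Kumar et al., 2010), iterative trimming (Shen & Sanghavi, 2019) and Meta-Weight-Net (Shu et al., 2019). Bootstrapping (Reed et al., 2014) and loss correction (Patrini et al., 2017) motivate Section 5.1. Ren et al. (2018) compute weights from per-sample gradients, which lie outside our model.

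The closest work on optimal error is that of Blanc (2026). For binary classification, he obtains error $\eta$ under label corruption and $3\eta/2$ when inputs are corrupted too, using randomized predictors built from repeated risk minimization. He also shows that mixtures of classifiers from the class cannot attain these errors. Theorems 1 and 2 give an exact value at every finite memory, and hence at every number of calls to the student. Their impossibility half also holds with unlimited verification. The decoder in Theorem 5 extends the constraint in Blanc's Claim 3.2, which is the case $r=1$.

The achievable limit $\alpha^2$ has a precedent in list-decodable regression. Karmalkar et al. (2019, Proposition 2.3) show that a maximally uniform distribution over fitted subsets covers an $\alpha$ fraction of the inliers; see also Raghavendra & Yau (2020). Algorithm 1 shares their idea of spreading the fits evenly. The additions here are the exact finite-round guarantee, the matching impossibility result and the analysis of the cross-entropy mentor.

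The expressions $A_L$ and $R_{L,m}$ come from the pair counting behind the bounds of Johnson (1962) and Corrádi (1969). Those bounds produce some pair with large agreement, whereas a mentor needs a pair that contains the target.

Weights based on a count of past successes go back to boosting by majority (Freund, 1995). Kalai & Servedio (2005) and Diakonikolas et al. (2021) prove limits for black-box boosting of weak learners under noise, assuming one-way functions. Our bounds are unconditional and concern exact minimizers. Appendix C sharpens a squared-norm increment argument of the kind used in multicalibration (Hébert-Johnson et al., 2018), and Appendix F uses the method of Frank & Wolfe (1956).

## 7. Conclusions

For risk-minimizing students, arbitrary corruption and at least three classes, the best guarantee of a weighting mentor is determined by the noise fraction and the length of its history. With the full history, MentorNet's cross-entropy objective leaves only a second-order improvement. Exceeding $(1-\eta)^2$ requires a change of setting, such as structured noise, richer mentor inputs, direct training on verified samples, or the modifications quantified in Section 5. We have not analyzed stochastic gradient training of a fixed deep architecture.

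---

# Supplementary Materials

In the constructions, a *decoy* is a member of the listed family other than the target. Unless stated otherwise, the student returns a decoy whenever some decoy is a minimizer. Addition of labels is modulo $m$.

## A. Proofs of Theorem 1 and Propositions 1 and 2

**Proof of Theorem 1.** Let $\kappa$ equal $k+1$ with probability $\theta$, and $k$ otherwise. Let $B$ be a uniformly random subset of $\{0,\dots,N-1\}$ of size $\kappa$. Draw $y$ uniformly and independently, and set $x=(B,y)$. Define $\mathcal H=\{f_0,\dots,f_{N-1}\}$ by

$$f_i(x)=\begin{cases}y,&i\in B,\\ y+1,&i\notin B,\ i\ge1,\\ y+2,&i\notin B,\ i=0.\end{cases}$$

The target is $f_0$, so $\mathbb Ec=\mathbb E\kappa/N=\alpha$. Since $m\ge3$, every decoy has accuracy

$$\Pr[0\in B,\ i\in B]=\frac{\mathbb E[\kappa(\kappa-1)]}{N(N-1)}=A_L(\alpha).$$

Suppose inductively that all students before round $t$ are decoys. Then $v_t$ is a function of $y$ and $B\cap J$, for some $J\subseteq\{1,\dots,L+1\}$ with $|J|\le L$. Choose a decoy index $i\notin J$. Exchanging $0$ and $i$ preserves the law of $(B,y)$ and leaves $v_t$ unchanged. Hence

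$$\mathbb E[v_t\mathbb 1(i\in B)]=\mathbb E[v_t\mathbb 1(0\in B)].\tag{5}$$

So if $f_0$ is a minimizer, $f_i$ is one too. The student therefore returns a decoy, which completes the induction.

For unlimited memory, use indices $0,1,2,\dots$ and put each in $B$ independently with probability $\alpha$. Every decoy then has accuracy $\alpha^2$. In each round $J$ is finite, and all indices outside $J$ have equal weighted risk. Thus a minimizer exists and can be chosen to be a decoy. ∎

**Proof of Proposition 1(a).** Take $0<\delta<\eta$. With probability $1-\delta$, draw $B$ as in the finite construction, with $\alpha/(1-\delta)$ in place of $\alpha$. With probability $\delta$, draw $B$ uniformly from all subsets of $\{1,\dots,N-1\}$. Write $\mathbb E'$ for expectation under this second component. The clean fraction is still $\alpha$.

With $J$ and $i\notin J$ as above, Eq. (5) for the first component gives

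$$\mathbb E\big[v_t(\mathbb 1(i\in B)-\mathbb 1(0\in B))\big]=\tfrac\delta2\,\mathbb E'v_t.$$

Every value of $(y,B\cap J)$ has positive probability under the second component. Thus $\mathbb Ev_t>0$ implies $\mathbb E'v_t>0$, and the target is not a minimizer. By induction, every student returns only decoys. Their accuracy is $(1-\delta)A_L(\alpha/(1-\delta))$, which tends to $A_L(\alpha)$ as $\delta\to0$ because $A_L$ is continuous. ∎

**Proof of Proposition 1(b).** Use the finite distribution from Theorem 1, and let $e_0,\dots,e_{N-1}$ be the standard basis. Since $m\ge N+3$, we may set

$$\psi(x,y)=\sum_ie_i,\qquad \psi(x,y+1)=2N\sum_{i\ge1,\ i\notin B}e_i,\qquad \psi(x,y+2)=2N\,\mathbb 1(0\notin B)\,e_0,$$

$$\psi(x,y+3+i)=-2N^2e_i\qquad(0\le i<N).$$

All other labels get the zero vector. The parameter $w=e_i$ gives the classifier $f_i$.

Now take any $w\ne0$, scaled so that $\|w\|_\infty=1$. The label $y$ has score at most $N$. There are two cases.

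- Some $w_i<-1/(2N)$. Then label $y+3+i$ has score greater than $N$, so $w$ fits no sample.
- All $w_i\ge-1/(2N)$. Then $w_j=1$ for some $j$. Whenever $j\notin B$, one of the labels $y+1,y+2$ has score at least $2N-(N-1)>N$. So $w$ fits only samples that $f_j$ fits.

For nonnegative weights, the minimum risk over all linear classifiers is therefore attained in $\{f_0,\dots,f_{N-1}\}$. The induction of Theorem 1 applies unchanged. ∎

**Proof of Proposition 2.** Use the instance of Theorem 1 with $L=0$. Its only decoy $f_1$ has accuracy $A_0(\alpha)=(1-2\eta)_+$. If all earlier students equal $f_1$, a small-loss weight has the form $v(y,\mathbb 1(1\in B))$ with $v(y,1)\ge v(y,0)$. The weighted risk of $f_0$ minus that of $f_1$ is then

$$\Pr[B=\{1\}]\cdot\mathbb E[v(y,1)-v(y,0)]\ge0.$$

So the student always returns $f_1$.

Conversely, unweighted training has $\mathbb Es_1\ge\alpha$ by Eq. (2). Hence $\operatorname{acc}(h_1)\ge\mathbb E[cs_1]\ge(2\alpha-1)_+$. ∎

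## B. Proof of Theorem 2

Let $T=N-1$. For every sample,

$$\sum_{t=1}^T(k-n_{t-1})_+\,s_t+c\,(k-n_T)\le\sum_{i=0}^{n_T}(k-i)_+\le\frac{k(k+1)}2.$$

Take expectations and apply Eq. (2) in each round. This gives

$$\frac{k(k+1)}2\ge\sum_{t=0}^T\mathbb E[c(k-n_t)]\ge Nk\alpha-\sum_{t=1}^T(N-t)\,\mathbb E[cs_t],$$

where we used $\sum_{t=0}^Tn_t=\sum_{t=1}^T(N-t)s_t$.

A student that fits a correct label predicts the true label, so $\operatorname{acc}(h_t)\ge\mathbb E[cs_t]$. Since $N\alpha=k+\theta$,

$$\sum_{t=1}^T(N-t)\operatorname{acc}(h_t)\ge\frac{k(k-1+2\theta)}2=\binom N2A_L(\alpha).\qquad∎$$

## C. Proof of Theorem 3

Let $a=\max_{t\le T}\mathbb E[cs_t]$, so that $\operatorname{acc}(\hat h)\ge a$. We may assume $a<\alpha^2$. Define

$$u_0=\alpha,\qquad u_t=\mathbb E[c\mid y,s_1,\dots,s_t]\quad(t\ge1),\qquad b_t=\mathbb Eu_t^2-a.$$

The sequence $u_t$ is a martingale, so $b_t-b_{t-1}=\mathbb E(u_t-u_{t-1})^2$. In particular $b_t\ge b_0>0$. We must bound $b_0=\alpha^2-a$.

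Put $\bar s=\mathbb Es_1$ and $\sigma=\bar s-\alpha$. The first student minimizes the unweighted risk, so $\sigma\ge0$ and $\mathbb Es_t\le\bar s$ for every $t$. Let

$$\Lambda=\bar s-a=\alpha\eta+b_0+\sigma.$$

**Step 1: progress in every round.** The weight $v_t$ is a positive multiple of $u_{t-1}$. Eq. (2) therefore gives

$$\mathbb E[u_{t-1}s_t]\ge\mathbb E[u_{t-1}c]=\mathbb Eu_{t-1}^2.$$

We also have $\mathbb E[u_ts_t]=\mathbb E[cs_t]\le a$ and $\mathbb E[u_tu_{t-1}]=\mathbb Eu_{t-1}^2$. It follows that

$$\mathbb E[(u_{t-1}-u_t)(s_t-u_{t-1})]=\mathbb E[u_{t-1}s_t]-\mathbb E[cs_t]\ge b_{t-1}>0,$$

$$\mathbb E(s_t-u_{t-1})^2\le\bar s-\mathbb Eu_{t-1}^2=\Lambda-b_{t-1}.$$

By Cauchy–Schwarz, $\Lambda>b_{t-1}$ and

$$b_t\ge b_{t-1}+\frac{b_{t-1}^2}{\Lambda-b_{t-1}},\qquad\text{that is,}\qquad\frac1{b_t}\le\frac1{b_{t-1}}-\frac1\Lambda.$$

Moreover $b_T\le\alpha-a\le\Lambda$, because $u_T^2\le u_T$. Summing over $t=2,\dots,T$ yields

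$$b_1\le\Lambda/T.\tag{6}$$

**Step 2: the first round.** We have

$$\mathbb E[(\alpha-u_1)(s_1-\bar s)]=\alpha\bar s-\mathbb E[cs_1]\ge b_0+\alpha\sigma>0.$$

By Cauchy–Schwarz again, $0<\bar s<1$ and

$$b_1\ge b_0+\frac{(b_0+\alpha\sigma)^2}{\bar s(1-\bar s)}.\tag{7}$$

**Step 3: combining the bounds.** If $\alpha\ge1/2$, then $\bar s(1-\bar s)\le\alpha\eta$ and $(b_0+\alpha\sigma)^2\ge b_0^2+b_0\sigma$. So Eq. (7) gives $b_1\ge b_0\Lambda/(\alpha\eta)$. Together with Eq. (6), this yields $b_0\le\alpha\eta/T$.

For general $\alpha$, Eq. (7) gives $b_1\ge b_0+4\alpha^2\sigma^2$. Together with Eq. (6), this yields

$$(T-1)b_0\le\alpha\eta+\sigma-4T\alpha^2\sigma^2\le\alpha\eta+\frac1{16T\alpha^2}.\qquad∎$$

## D. Proof of Theorem 4

**Impossibility.** Draw $\kappa$ from a law attaining $R_{L,m}(\alpha)$, and draw $y$ uniformly and independently. Form a multiset of $N$ labels that contains $y$ exactly $\kappa$ times and has $P(\kappa)$ equal pairs. Let $x=(x_0,\dots,x_{N-1})$ be a uniformly random ordering of it. Set $f_i(x)=x_i$ and $h^*=f_0$.

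The clean fraction is $\mathbb E\kappa/N\ge\alpha$, and each decoy has accuracy $R_{L,m}(\alpha)$. Given $y$, the coordinates are exchangeable. A decoy outside the mentor's memory therefore has the same expected cost as the target. As in Appendix A, the student returns only decoys.

**Achievability.** By linear programming duality, there is a $\beta\ge0$ such that

$$P(i)-\beta(i-N\alpha)\ge\binom N2R_{L,m}(\alpha)\qquad(0\le i\le N).\tag{8}$$

Let $n_t(j)$ count the students among $h_1,\dots,h_t$ that predict $j$ at $x$. For $T=N-1$ rounds, use the costs

$$\Gamma_t(j)=n_{t-1}(j)-\beta\,\mathbb 1(j=y).$$

Consider the $N$ labels $h_1(x),\dots,h_T(x),h^*(x)$. Let $Q$ be the number of equal pairs among them, and let $\kappa=c+\sum_ts_t$ be the number that equal $y$. Then

$$Q=\sum_tn_{t-1}(h_t(x))+n_T(h^*(x)),\qquad Q\ge P(\kappa).$$

Sum the inequalities $\mathbb E\Gamma_t(h_t(x))\le\mathbb E\Gamma_t(h^*(x))$ over $t$, and add $\mathbb E[n_T(h^*(x))-\beta c]$ to both sides. The result is

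$$\mathbb E[Q-\beta\kappa]\le\sum_{t=1}^T(N-t)\operatorname{acc}(h_t)-\beta N\,\mathbb Ec.$$

By Eq. (8), the output rule of Algorithm 1 has expected accuracy at least $R_{L,m}(\alpha)$.

**Special cases.** If $m\ge N+1$, the labels other than $y$ can all be distinct. Then $P(i)=\binom i2$, which is convex and nondecreasing on the integers $0,\dots,N$, so $R_{L,m}=A_L$.

For fixed $m$, the minimum defining $P(i)$ splits the other labels as evenly as possible. Uniformly in $u=i/N$,

$$P(i)\Big/\binom N2=u^2+\frac{(1-u)^2}{m-1}+O(1/N).$$

The leading expression is convex, and it is increasing for $u\ge1/m$. Jensen's inequality gives the lower bound on the limit, and $\kappa=\lceil N\alpha\rceil$ gives the upper bound. ∎

## E. Proof of Theorem 5

**Impossibility.** Choose a random $q\in\{r,r+1\}$ with $\mathbb E[1/q]=\alpha$. Draw $z$ uniformly from $\{1,\dots,q^2\}$, and set $x=(q,z)$ and $h^*(x)=z$. If $z\le q$, let $y=z$. Otherwise draw $y$ uniformly from $\{1,\dots,q\}$. The clean fraction is $\alpha$. The decoys are

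$$f_i(x)=1+(i\bmod q),\qquad 1\le i\le r(r+1).$$

While only decoys have been returned, the weights depend only on $(q,y)$. Given $(q,y)$, the label is correct with probability $1/q$, and exactly a fraction $1/q$ of the decoys fit it. The average weighted risk of the decoys thus equals that of the target, so some decoy is a minimizer.

The ensemble consequently depends on $x$ only through $q$, and its accuracy is at most $\mathbb E[q^{-2}]$. For both values of $q$,

$$\frac1{q^2}=\frac{(2r+1)/q-1}{r(r+1)}.$$

Taking expectations gives the stated bound.

**Achievability.** With $n_t(j)$ as in Appendix D, use the weights $v_t=1/(1+n_{t-1}(y))$. Every sample satisfies $\sum_{t\le T}v_ts_t\le\sum_{i\le T}1/i$. By Eq. (2),

$$\sum_{t\le T}\mathbb E[cv_t]\le\sum_{i\le T}\frac1i.$$

Define the probability vector $p_t(j)=(1+n_{t-1}(j))/(t-1+m)$. Draw $\tau\in\{1,\dots,T\}$ with $\Pr[\tau=t]$ proportional to $1/(t-1+m)$. Then, uniformly over instances,

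$$\mathbb E\Big[\frac c{p_\tau(y)}\Big]\le\frac{\sum_{i\le T}1/i}{\sum_{t\le T}1/(t-1+m)}=1+o(1)\qquad(T\to\infty).$$

Predict label $j$ with probability

$$\pi(j)=\frac{\big(2r+1-1/p_\tau(j)\big)_+}{r(r+1)},$$

and assign any remaining probability arbitrarily. To check that this is possible, suppose exactly $d$ labels have $\pi(j)>0$. By Cauchy–Schwarz their values $1/p_\tau(j)$ sum to at least $d^2$. Since $d$ is an integer,

$$\sum_j\pi(j)\le\frac{d(2r+1-d)}{r(r+1)}\le1.$$

The accuracy is at least

$$\mathbb E[c\,\pi(y)]\ge\frac{(2r+1)\alpha-1-o(1)}{r(r+1)}.\qquad∎$$

## F. Proof of Theorem 6

Let $\eta_0=1-1/\sqrt2$.

**Impossibility.** Use the countable construction of Appendix A, with every $f_i$, including $f_0$, predicting the other label when $i\notin B$. Each decoy has accuracy $\alpha^2+\eta^2=1-2\alpha\eta$, and only decoys are returned.

If $\eta>\eta_0$, use that construction with inclusion probability $1/\sqrt2$ on a fraction $\sqrt2\,\alpha$ of the samples. On the rest, let $B$ contain every index except $0$. The clean fraction is $\alpha$. The added samples favor the decoys, so Eq. (5) holds with "$\ge$" and again only decoys are returned. Their accuracy is

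$$\sqrt2\,\alpha\,(2-\sqrt2)=(2\sqrt2-2)\alpha.$$

**Achievability.** Put $\lambda=\min(\eta,\eta_0)$, $e=1-c$ and $g(u)=(1-4\lambda+2u)_+$. For $u\in[0,1]$ and $e\in\{0,1\}$,

$$e+u-2ue\le(2-4\lambda)e+2\lambda^2+g(u)(u-e).\tag{9}$$

If $g(u)>0$, the right side exceeds the left by $2(u-\lambda)^2$. If $g(u)=0$, the case $e=0$ follows from $u\le2\lambda-\frac12\le2\lambda^2$, and the case $e=1$ follows from $1\le2(1-\lambda)^2$.

Let $\gamma=T^{-1/2}$, $v_1=1$ and $u_1=\ell_1$. For $t=1,\dots,T$, set

$$v_{t+1}=g(u_t)/3,\qquad u_{t+1}=u_t+\gamma(\ell_{t+1}-u_t).$$

On $[0,1]$, the function $\Psi=g^2/4$ takes values in $[0,9/4]$, and its derivative $g$ is 2-Lipschitz. Eq. (2) gives $\mathbb E[g(u_t)\ell_{t+1}]\le\mathbb E[g(u_t)e]$. Hence

$$\mathbb E\Psi(u_{t+1})\le\mathbb E\Psi(u_t)-\gamma\,\mathbb E[g(u_t)(u_t-e)]+\gamma^2.$$

Summing over $t$ gives

$$\frac1T\sum_{t=1}^T\mathbb E[g(u_t)(u_t-e)]\le\frac{13}{4\sqrt T}.$$

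Each $u_t$ is a convex combination of $\ell_1,\dots,\ell_t$ with fixed coefficients. Draw $t$ uniformly, and then draw a student according to those coefficients. With two classes, its expected error is the average over $t$ of $\mathbb E[e+u_t-2u_te]$. By Eq. (9), this is at most

$$(2-4\lambda)\eta+2\lambda^2+\frac{13}{4\sqrt T}.$$

As $T\to\infty$, the bound tends to $2\eta(1-\eta)$ if $\eta\le\eta_0$, and to $1-(2\sqrt2-2)\alpha$ otherwise. ∎
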